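# SEMIPARAMETRIC QUANTILE REGRESSION WITHOUT THE LINEARITY CONDITION: POLYNOMIAL-TIME ESTIMATION UNDER SMOOTHED AND RANDOMLY RESCALED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies when a conditional quantile with index structure can be estimated in polynomial time from a sample size $n$ proportional to the number $p$ of covariates. We start from an unknown sub-Gaussian design whose normalized length concentrates. We assume that each covariate vector carries additive normal noise and a random scale factor whose support has a positive limit point. Both perturbations are fixed, but can be arbitrarily small. No linearity condition is imposed. For the heteroscedastic single-index model, we construct a polynomial-time estimator that is consistent for every pair of continuous location and scale functions when $p\to\infty$ and $n/p\to\infty$, provided the error has a unique quantile. Consistency is uniform over the designs and over compact classes of links. The same holds for any fixed number of indices if the error is additive and its characteristic function is nonzero on a dense set. Statistical query lower bounds show that neither perturbation can be omitted, and that heteroscedasticity cannot in general be combined with two indices. We obtain no rate of convergence.

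*Key words and phrases:* Computational complexity, dimension reduction, heteroscedasticity, linearity condition, multi-index model, quantile regression, smoothed analysis.

## 1. Introduction

Index models extend the quantile regression of Koenker and Bassett (1978) to nonlinear relations among many variables. Their main difficulty is finding the index. The average derivative estimator of Chaudhuri, Doksum, and Samarov (1997) smooths in all $p$ dimensions, and the back-fitting method of Wu, Yu, and Yu (2010) works with a nonconvex criterion. Zhu, Huang, and Li (2012), following Li and Duan (1989), observed that under the linearity condition the slope of a linear quantile regression is a multiple of the index. Their aim was an inexpensive method that works for any link when the covariates are numerous. We ask when such a method exists.

Let $Y$ be a response and $\mathbf x\in\mathbb R^p$ a covariate vector. We consider

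$$Y=G(\mathbf B^{\mathrm T}\mathbf x)+\sigma(\mathbf B^{\mathrm T}\mathbf x)\varepsilon, \tag{1.1}$$

where $\mathbf B$ is a $p\times k$ matrix with orthonormal columns, $G$ and $\sigma>0$ are unknown continuous functions, and $\varepsilon$ is independent of $\mathbf x$. The number $k$ is fixed and known. Either $k=1$, which is the model of Zhu, Huang, and Li (2012), or $k$ is arbitrary and $\sigma\equiv1$. Fix $\tau\in(0,1)$, and suppose that $\varepsilon$ has a unique $\tau$-th quantile $\varepsilon_\tau$. The target is

$$Q(\mathbf x)=G_\tau(\mathbf B^{\mathrm T}\mathbf x),\qquad G_\tau=G+\varepsilon_\tau\sigma .$$

There are two obstacles. First, assuming the linearity condition for all possible indices amounts to assuming an elliptical design. Second, the multiple of the index may be zero. Symmetric links are the familiar example, but the problem goes further. For normal covariates and every $m$, Damian et al. (2024) found smooth links for which efficient statistical query algorithms need on the order of $p^{m/2}$ observations. Exhaustive search needs only on the order of $p$.

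We show that a small perturbation of the design removes both obstacles. Suppose that

$$\mathbf x=R\,(\mathbf x_0+s\mathbf g), \tag{1.2}$$

where $R>0$, $\mathbf x_0$ and $\mathbf g\sim N(0,\mathbf I_p)$ are independent, and $s>0$ is fixed. The vector $\mathbf x_0$ has any centered sub-Gaussian law for which $\|\mathbf x_0\|^2/p$ concentrates. This law is unknown, and may be discrete, multimodal, or dependent on $\mathbf B$. The law of $R$ is fixed, and its support has a limit point in $(0,\infty)$. For instance, $s$ could be $0.001$ and $R$ uniform on $[1,1.001]$. Our contributions are as follows.

(a) Under (1.2), one estimator, computed in $n^{1+o(1)}p^2$ operations, is consistent for $Q$ whenever $p\to\infty$ and $n/p\to\infty$. Consistency is uniform over the designs, the indices, and any compact class of continuous links. No monotonicity, differentiability or signal condition is imposed on the link, and no moment condition on $R$ or $\varepsilon$. For $k\ge2$, the characteristic function of $\varepsilon$ must be nonzero on a dense set.

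(b) For statistical query algorithms, no fixed polynomial bound on the complexity holds for all links if $R$ takes finitely many values, or if two indices and a nonconstant $\sigma$ are allowed together. If $s=0$, no such bound holds for all links and all $k$.

The requirement $n/p\to\infty$ is necessary even for a linear link. Thus, under (1.2), polynomial time and unlimited computation need the same order of sample size for consistency.

The closest results assume Gaussian or spherical covariates. Damian, Lee, and Bruna (2025) determined the sample exponent of each Gaussian multi-index model, and used analyticity to show that large exponents are not generic. Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) gave link-by-link characterizations for spherical designs. With Gaussian covariates, a fixed polynomial in $p$ suffices for polynomial links (Chen and Meka (2020)), homogeneous ReLU networks (Chen, Klivans, and Meka (2022)), and homogeneous Lipschitz links (Diakonikolas et al. (2025)). Cornacchia, Mikulincer, and Mossel (2025) showed that a random translation makes Gaussian single-index models easy.

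Beyond such designs, one can use a monotone link (Kalai and Sastry (2009)) or a known density (Yang, Balasubramanian, and Liu (2017)). Diakonikolas, Kane, and Ma (2026) treat classification under log-concave designs. Chandrasekaran et al. (2024) allow general sub-Gaussian designs with Gaussian smoothing and arbitrary binary labels, but their exponent of $p$ grows with the required accuracy. We know of no earlier polynomial-time method with linear sample size for all continuous links under unknown non-elliptical designs of this generality.

Section 2 describes the procedure and its properties. Section 3 gives examples and lower bounds, and Section 4 discusses limitations. The technical conditions and the proofs are in the Appendix.

## 2. The Estimation Procedure

The procedure has two steps. We first build a list of candidate index matrices. We then select a candidate and a link by minimizing the check loss. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal P_p$ is the class of models defined by conditions (i)–(iv) in Appendix A.1.

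### 2.1. Estimation of the index directions

Let $S=\|\mathbf x\|/\sqrt p$ and $\mathbf u=\mathbf x/S$. For a $p\times k$ matrix $\mathbf C$ and a bounded function $\varphi$ on $\mathbb R^{k+2}$, write $W=(Y,\mathbf C^{\mathrm T}\mathbf x,S)$ and

$$\mathbf m(\mathbf C,\varphi)=E\{\varphi(W)\mathbf u\},\qquad \mathbf M(\mathbf C,\varphi)=E\{\varphi(W)\mathbf u\mathbf u^{\mathrm T}\}. \tag{2.1}$$

These are inverse moments in the sense of Li (1991, 1992), with weights that also depend on the current index and on the length of $\mathbf x$.

For an integer $J$, let $\Phi_J^d$ be the finite set of functions on $\mathbb R^d$ that vanish outside $[-J,J)^d$, are constant on the grid cubes of side $1/J$, and take values in $J^{-1}\mathbb Z\cap(-1,1)$. For a vector $\mathbf m$ and a symmetric matrix $\mathbf M$, let $\mathcal V_J(\mathbf m,\mathbf M)$ consist of orthonormal eigenvectors for the $J$ largest eigenvalues of $\mathbf M$, together with $\mathbf m/\|\mathbf m\|$ if $\mathbf m\ne0$. Call $\mathbf C$ *$\eta$-adequate* if

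$$P\{|G_\tau(\mathbf B^{\mathrm T}\mathbf x)-G_\tau(\mathbf C^{\mathrm T}\mathbf x)|>\eta\}\le\eta .$$

**Theorem 1.** *Assume conditions* (i)–(iv). *For every $\eta>0$ there are $c>0$ and $J_0$ with the following property. Let $p\ge J\ge J_0$ and $P\in\mathcal P_p$. Suppose that $\|\mathbf B-\mathbf C\|_F^2\le k$ and that $\mathbf C$ is not $\eta$-adequate. Then there is $\varphi\in\Phi_J^{k+2}$ such that*

$$\max_{\mathbf v\in\mathcal V_J(\mathbf m',\mathbf M')}\|(\mathbf B-\mathbf C)^{\mathrm T}\mathbf v\|\ge c$$

*for every vector $\mathbf m'$ and symmetric matrix $\mathbf M'$ with $\|\mathbf m'-\mathbf m(\mathbf C,\varphi)\|\le c$ and $\|\mathbf M'-\mathbf M(\mathbf C,\varphi)\|\le c$.*

Without the linearity condition, the vectors in $\mathcal V_J$ need not lie near the index space. Theorem 1 says that one of them is nevertheless correlated with the remaining error.

The proof has three parts. The normal noise makes inverse moments analytic in the scale, so signed weights in $S$ reproduce the moments at scales that were never observed. Combining scales then gives a weight concentrated where $(\mathbf B-\mathbf C)^{\mathrm T}\mathbf u$ is very large. Finally, a nonnegative weight can greatly inflate the second moment of a sub-Gaussian vector in only a bounded number of directions.

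The idea that large residuals expose missing directions comes from Chen and Meka (2020), Chen, Klivans, and Meka (2022), and Diakonikolas et al. (2025). Those papers obtain large residuals from the growth or homogeneity of the link. Here the design supplies them.

To use Theorem 1, take

$$J=\lceil\log\log\min(p,n/p)\rceil,\qquad N=kJ^2,$$

and divide an independent sample $(\mathbf x_i,Y_i)$, $i\le n$, into $N+1$ blocks of size $n_0=\lfloor n/(N+1)\rfloor$. Start with $\mathcal C_0=\{\mathbf 0\}$. In round $j\le N$, compute from block $j$ the sample versions $\widehat{\mathbf m}$ and $\widehat{\mathbf M}$ of (2.1), for each $\mathbf C\in\mathcal C_{j-1}$ and $\varphi\in\Phi_J^{k+2}$. Let $\mathcal C_j$ consist of $\mathcal C_{j-1}$ and all the matrices

$$\mathbf C\pm J^{-1}\mathbf v\mathbf e_l^{\mathrm T},\qquad \mathbf v\in\mathcal V_J(\widehat{\mathbf m},\widehat{\mathbf M}),\quad l\le k, \tag{2.2}$$

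where $\mathbf e_1,\dots,\mathbf e_k$ is the standard basis of $\mathbb R^k$.

### 2.2. Estimation of the conditional quantile function

Let $\rho_\tau(r)=r\{\tau-\mathbf 1(r<0)\}$ and $\Lambda(y)=(2/\pi)\arctan y$. Using the last block, define

$$(\widehat{\mathbf C},\widehat h)\in\operatorname*{argmin}_{\mathbf C\in\mathcal C_N,\ h\in\Phi_J^k}\sum_i\rho_\tau\{\Lambda(Y_i)-h(\mathbf C^{\mathrm T}\mathbf x_i)\},\qquad \widehat Q(\mathbf x)=\Lambda^{-1}\{\widehat h(\widehat{\mathbf C}^{\mathrm T}\mathbf x)\}. \tag{2.3}$$

Apart from the data, the estimator uses only $k$ and $\tau$.

**Theorem 2.** *Assume conditions* (i)–(iv), *and let $p\to\infty$ and $n/p\to\infty$. Then $\widehat Q$ is computed in $n^{1+o(1)}p^2$ operations, counting an eigendecomposition as $O(p^3)$. For a new covariate vector $\mathbf x$ and every $\delta>0$,*

$$\sup_{P\in\mathcal P_p}P\{|\widehat Q(\mathbf x)-Q(\mathbf x)|>\delta\}\to0. \tag{2.4}$$

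*Suppose further that $(G,\sigma)$ is fixed, and that there is no direction along which $G_\tau$ is invariant under all translations. Then $\|(\mathbf I-\widehat{\boldsymbol\Pi})\mathbf B\|\to0$ in probability, where $\widehat{\boldsymbol\Pi}$ is the projection onto the columns of $\widehat{\mathbf C}$.*

By (2.4), for each accuracy there is a constant $A$ such that $p\ge A$ and $n\ge Ap$ suffice throughout the class. This order cannot be reduced. For the linear link with normal errors, $\mathbf x_0=0$ and bounded $R$, the usual Fano argument excludes uniform consistency when $n=O(p)$.

If $R$ is recorded, we can take $S=R$. Theorems 1 and 2 then hold without concentration of $\|\mathbf x_0\|^2/p$.

## 3. Examples and Lower Bounds

### 3.1. Examples

The conditions on $\mathbf x_0$ hold for every uniformly sub-Gaussian centered law on $\{-1,1\}^p$ or on the sphere of radius $\sqrt p$. They hold for bounded linear images of vectors with independent, centered, uniformly sub-Gaussian coordinates. They also hold for centered mixtures of such laws with bounded component means and equal covariance traces.

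These designs can be far from satisfying the linearity condition. Let $\mathbf x_0$ be uniform on $\{-1,1\}^p$ and $\mathbf B=(2,1,0,\dots,0)^{\mathrm T}/\sqrt5$. When $s$ is small and $R$ is close to one, the index almost determines the first two covariates, whose conditional means are therefore nonlinear in it.

Multivariate $t$ designs whose scatter matrices have eigenvalues bounded away from zero and infinity are already of the form (1.2).

### 3.2. Lower bounds

A statistical query algorithm (Kearns (1998)) adaptively chooses functions $\psi(\mathbf x,Y)$ with $|\psi|\le1$, and receives their expectations up to an arbitrary error within a given tolerance. We say that a possibly randomized algorithm has *exponent $A$* if it makes at most $p^A$ queries of tolerance $p^{-A}$.

Our procedure with $J=\lceil\log\log p\rceil$ has exponent $3$ for large $p$. Querying the entries of $\varphi\mathbf u/p$ and $\varphi\mathbf u\mathbf u^{\mathrm T}/p$ gives (2.1) within $1/p$, and the risks in (2.3) are expectations of bounded functions. The proof of Theorem 2 uses the sample only through such approximations.

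**Theorem 3.** *Fix $A>0$, and consider* (1.1) *and* (1.2) *in one of the following settings.*

(a) *$R$ has any finite support, $\mathbf x_0=0$, $s>0$, $k=1$, $\sigma\equiv1$, and $\varepsilon$ is standard normal.*

(b) *$R$ is arbitrary, $\mathbf x_0$ is uniform on $\{-1,1\}^p$, $s=0$, $k>3A+1$, $\sigma\equiv1$, and $\varepsilon$ is standard normal.*

(c) *$R$ is arbitrary, $\mathbf x_0=0$, $s>0$, $k=2$, $\sigma$ may vary in $[1/2,3/2]$, and $\varepsilon$ is standard Cauchy.*

*In each setting there are bounded Lipschitz functions $G$ and $\sigma$, not depending on $p$, for which no algorithm of exponent $A$ estimates $Q$ consistently, uniformly in $\mathbf B$. This holds even if everything except $\mathbf B$ is known.*

Suppose that $s>0$ and that $R$ lies in a compact subinterval of $(0,\infty)$. Theorems 2 and 3(a) then give an exact criterion. One exponent suffices for all classes satisfying (i), (iii) and (iv) if and only if the support of $R$ is infinite.

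## 4. Discussion

Under (1.2), neither the shape of the link nor the failure of the linearity condition changes the order of the sample size needed for consistency in polynomial time. The hard Gaussian examples rely on the covariate vectors having essentially a common length. The perturbation must, however, be present in the covariates that generate the response. It cannot be added after the data are collected.

The theorems concern the dependence on $p$. Their constants come from compactness, and can be extremely large when $s$ or the spread of $R$ is small. The factor $n^{o(1)}$ is also prohibitive at ordinary sample sizes, so we do not propose (2.3) for routine use. Theorem 3 applies only to statistical query algorithms.

We have not proved a rate. For smooth links, $\widehat{\mathbf C}$ is a natural starting value for a local method such as back-fitting. Whether this attains the rate $(p/n)^{1/2}$ for the index under (1.2) remains to be studied.

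## Appendix: Technical Conditions and Proofs

### A.1. Technical conditions

We fix $k$, $\tau$, $K>0$, $s$, a sequence $\omega_p\to0$, a set $\mathcal F$, and the laws of $R$ and $\varepsilon$. The class $\mathcal P_p$ consists of all models (1.1)–(1.2) with $(G,\sigma)\in\mathcal F$, $\mathbf B^{\mathrm T}\mathbf B=\mathbf I_k$, and $\mathbf x_0$ satisfying (i).

(i) $E\exp(\boldsymbol\theta^{\mathrm T}\mathbf x_0)\le\exp(K^2\|\boldsymbol\theta\|^2/2)$ for all $\boldsymbol\theta$, and $\mathrm{Var}(\|\mathbf x_0\|^2/p)\le\omega_p$.

(ii) $s>0$, and the support of $R$ has a limit point in $(0,\infty)$.

(iii) $\mathcal F$ is a set of pairs of continuous functions on $\mathbb R^k$, with $\sigma>0$, that is compact under locally uniform convergence. If $k\ge2$, then $\sigma\equiv1$ and the characteristic function of $\varepsilon$ is nonzero on a dense set.

(iv) $P(\varepsilon\le\varepsilon_\tau-\delta)<\tau<P(\varepsilon\le\varepsilon_\tau+\delta)$ for all $\delta>0$.

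A single continuous pair forms a compact set. So does a Hölder ball, with $\sigma$ bounded away from zero. The conditions on $\varepsilon$ hold for normal, normal mixture, Laplace, Student and Cauchy errors, and for $\varepsilon=0$.

### A.2. Proof of Theorem 1

**Preliminaries.** Put $\mathbf w=\mathbf x_0+s\mathbf g$, $\widetilde{\mathbf w}=(1,\mathbf w^{\mathrm T})^{\mathrm T}$ and $\kappa^2=K^2+s^2$. Let $\boldsymbol\Pi$ be a projection of rank $j$. Writing $e^{\|\mathbf y\|^2/2}$ as a normal moment generating function and using (i), we get

$$E\exp\{\|\boldsymbol\Pi\mathbf x_0\|^2/(4K^2)\}\le2^{j/2},\qquad E\exp\{\|\boldsymbol\Pi\mathbf w\|^2/(4\kappa^2)\}\le2^{j/2}. \tag{A.1}$$

Hence $P(\|\boldsymbol\Pi\mathbf w\|^2>2\kappa^2j+y)\le e^{-y/(4\kappa^2)}$, and

$$E(\|\boldsymbol\Pi\mathbf w\|^2-2\kappa^2j)_+^2\le32\kappa^4. \tag{A.2}$$

By the Cauchy–Schwarz inequality, every real random variable $X$ satisfies

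$$\|E(X\widetilde{\mathbf w}\widetilde{\mathbf w}^{\mathrm T})\|\le c_1(EX^2)^{1/2}, \tag{A.3}$$

where $c_1$ depends only on $\kappa$.

Let $t=\|\mathbf w\|/\sqrt p$, so that $S=Rt$ and $\mathbf u=\mathbf w/t$. By (i), $Et^2\in[s^2,\kappa^2]$, $\mathrm{Var}(t^2)\to0$, and every moment of $t$ is bounded. Anderson's inequality gives $P(t^2<s^2/2)\le P(\chi_p^2<p/2)\le e^{-p/16}$. For a unit vector $\boldsymbol\theta$,

$$|\boldsymbol\theta^{\mathrm T}\mathbf u|\le\sqrt2\,|\boldsymbol\theta^{\mathrm T}\mathbf w|/s+\sqrt p\,\mathbf 1(t^2<s^2/2).$$

Thus the variables $\boldsymbol\theta^{\mathrm T}\mathbf u$ have uniformly bounded sub-Gaussian norms. If $R$ is recorded and $S=R$, take $t\equiv1$ in what follows.

**Passage to a limit.** Consider any sequence of configurations as in the theorem with $J\to\infty$, and hence $p\to\infty$. Arguing by contradiction, it suffices to find a subsequence along which the conclusion eventually holds with some fixed $c>0$.

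Extend $\mathbf B$ to a $p\times2k$ matrix $\mathbf O$ with orthonormal columns whose span contains the columns of $\mathbf C$. Put $\zeta=\mathbf O^{\mathrm T}\mathbf w$ and $\zeta_0=\mathbf O^{\mathrm T}\mathbf x_0$. Along a subsequence, $(G,\sigma)$ converges in $\mathcal F$, $\mathbf O^{\mathrm T}\mathbf C\to\mathbf A$, $\zeta_0$ converges in law, and $t\to t_0>0$ in probability. In the rest of this proof, $G$, $\sigma$ and $G_\tau$ denote the limits.

The limit law $\nu$ of $\zeta$ is a convolution with $N(0,s^2\mathbf I_{2k})$. It and its marginals therefore have positive bounded densities. For continuous $H$ of polynomial growth, $EH(\zeta)\to\nu(H)=\int H\,d\nu$.

Define three linear maps on $\mathbb R^{2k}$. Let $z$ be the first $k$ coordinates of $\zeta$, let $a=\mathbf A^{\mathrm T}\zeta$, and let $\xi=z-a$. They represent $\mathbf B^{\mathrm T}\mathbf w$, $\mathbf C^{\mathrm T}\mathbf w$ and $\mathbf D^{\mathrm T}\mathbf w$ in the limit, where $\mathbf D=\mathbf B-\mathbf C$. Since $\mathbf C$ is not $\eta$-adequate, tightness and locally uniform convergence imply that

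$$G_\tau(z)\ne G_\tau(a)\quad\text{at some point of }\mathbb R^{2k}. \tag{A.4}$$

Call a continuous function $H$ of polynomial growth *accessible* if, for every $\delta>0$, there is a bounded continuous $\varphi$ such that

$$\limsup\big\|E\{\varphi(W)\widetilde{\mathbf w}\widetilde{\mathbf w}^{\mathrm T}\}-E\{H(\zeta)\widetilde{\mathbf w}\widetilde{\mathbf w}^{\mathrm T}\}\big\|<\delta .$$

Accessible functions form a linear space. By (A.3), a continuous function of polynomial growth is accessible if it is an $L^2(\nu)$ limit of accessible functions. For bounded continuous $T$, let $f_T(z)=ET\{G(z)+\sigma(z)\varepsilon\}$, which is bounded and continuous.

**Lemma 1.** *For all bounded continuous $T$ and $\psi$, and all $r>0$, the function $\psi(a)f_T(rz)$ is accessible.*

*Proof.* Let $F(\zeta)=\psi(a)f_T(z)$. As $\psi$ is arbitrary, it suffices to show that $F(r\,\cdot)$ is accessible for every $r>0$.

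First let $r$ belong to the support of $R$. Take a bounded continuous $\chi\ge0$ with $E\chi(R)=1$, and set

$$\varphi(W)=T(Y)\psi(\mathbf C^{\mathrm T}\mathbf x)\chi(S/t_0).$$

The difference $E\{\varphi(W)\mid R,\mathbf w\}-\chi(R)F(R\zeta)$ is bounded and tends to zero in probability. By (A.3) and the independence of $R$ and $\mathbf w$, the function $y\mapsto E\{\chi(R)F(Ry)\}$ is accessible. It converges boundedly to $F(r\,\cdot)$ as the support of $\chi$ shrinks to $r$. Thus $F(r\,\cdot)$ is accessible.

To reach other scales, fix a unit vector $\mathbf b\in\mathbb R^{p+1}$ and define

$$h_{p,\mathbf b}(\lambda)=E\{F(\zeta/\lambda)(\mathbf b^{\mathrm T}\widetilde{\mathbf w})^2\},\qquad\lambda>0 .$$

Write $\mathbf b^{\mathrm T}\widetilde{\mathbf w}=\mathbf b_1^{\mathrm T}\zeta+U$, where $\|\mathbf b_1\|\le1$ and $U$ is affine in $(\mathbf I-\mathbf O\mathbf O^{\mathrm T})\mathbf w$. The fourth moment of $U$ is uniformly bounded, and $\mathbf O^{\mathrm T}\mathbf g$ is independent of $(\zeta_0,U)$. With $\gamma(y)=(2\pi s^2)^{-k}\exp\{-y^{\mathrm T}y/(2s^2)\}$, a change of variables gives

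$$h_{p,\mathbf b}(\lambda)=\lambda^{2k}E\int F(y)(\lambda\mathbf b_1^{\mathrm T}y+U)^2\gamma(\lambda y-\zeta_0)\,dy. \tag{A.5}$$

Let $\Omega$ be the sector of points $\lambda=\alpha(1+i\theta)$ with $\alpha>0$ and $\theta^2<\min\{1/4,s^2/(8K^2)\}$. On $\Omega$,

$$\mathrm{Re}\,(\lambda y-\zeta_0)^{\mathrm T}(\lambda y-\zeta_0)=\|\alpha y-\zeta_0\|^2-\theta^2\|\alpha y\|^2\ge\tfrac12\|\alpha y-\zeta_0\|^2-2\theta^2\|\zeta_0\|^2 .$$

After substituting $y'=\alpha y$, the right side of (A.5), with absolute values inside, is at most a constant times

$$E\big[(1+\|\zeta_0\|^2+U^2)\exp\{\|\zeta_0\|^2/(8K^2)\}\big].$$

This is bounded, by (A.1) and the Cauchy–Schwarz inequality. The integrand is holomorphic in $\lambda$. Hence the $h_{p,\mathbf b}$ are holomorphic on $\Omega$ and bounded uniformly in $p$ and $\mathbf b$.

Fix $r>0$. Intersect $\Omega$ with a disc about zero that contains $1/r$ and the reciprocal of the limit point in (ii). Consider the Hilbert space of square integrable holomorphic functions on this domain. By the identity theorem, the evaluations at reciprocals of support points of $R$ span a dense subspace of its dual. The $h_{p,\mathbf b}$ form a bounded set in this space. Hence, for any $\delta>0$, there are finitely many support points $r_j$ and coefficients $\alpha_j$ with

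$$\sup_{p,\mathbf b}\Big|h_{p,\mathbf b}(1/r)-\sum_j\alpha_jh_{p,\mathbf b}(1/r_j)\Big|\le\delta .$$

The $\alpha_j$ may be replaced by their real parts. The supremum over $\mathbf b$ is the operator norm of a symmetric matrix, and each $F(r_j\,\cdot)$ is accessible. So is $F(r\,\cdot)$. ∎

The next lemma handles heteroscedasticity. Its proof is a spectral argument of Wiener's type. Write $z_\pm^\lambda=|z|^\lambda\mathbf 1(\pm z>0)$.

**Lemma 2.** *Let $\mu$ be a law on $\mathbb R$ with a bounded density and all moments. Let $f$ be bounded and continuous, with $f(0)=0$ and $f\not\equiv0$. Let $V$ be the closed span of $\{f(r\,\cdot):r>0\}$ in real $L^2(\mu)$. For each integer $m\ge1$, $V$ contains $\alpha_+z_+^m+\alpha_-z_-^m$ for some $(\alpha_+,\alpha_-)\ne(0,0)$.*

*Proof.* Take $g_1,g_2\in V^\perp$, and define

$$M_j^\pm(\lambda)=\int g_j(z)z_\pm^\lambda\,d\mu(z),\qquad \mathcal D=M_1^+M_2^--M_1^-M_2^+ .$$

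These functions are holomorphic for $\mathrm{Re}\,\lambda>-1/2$. We claim that $\mathcal D\equiv0$.

Let $f_\pm(x)=f(\pm e^x)$. Let $\mu_j^\pm$ be the image of the finite signed measure $g_j\mathbf 1(\pm z>0)\,d\mu$ under $z\mapsto-\log|z|$. Orthogonality to $V$ means that

$$f_+*\mu_j^++f_-*\mu_j^-=0,\qquad j=1,2 .$$

Elimination gives $f_\pm*\pi=0$, where $\pi=\mu_1^+*\mu_2^--\mu_1^-*\mu_2^+$ has the smooth Fourier transform $\theta\mapsto\mathcal D(i\theta)$. The distributional Fourier transforms of $f_\pm$ are therefore supported on the zeros of this function.

If $\mathcal D\not\equiv0$, these zeros are isolated. Convolve $f_\pm$ with any Schwartz function whose Fourier transform has compact support. The result has finite spectrum, so it is a finite sum of polynomials times exponentials $e^{i\theta x}$ with real $\theta$. It tends to zero as $x\to-\infty$, because $f_\pm$ is bounded and does so. It must therefore vanish. This forces $f_\pm\equiv0$, a contradiction.

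In particular, $\mathcal D(m)=0$ for every pair $g_1,g_2$. Thus the vectors $(\int gz_+^m\,d\mu,\int gz_-^m\,d\mu)$, $g\in V^\perp$, lie on one line through the origin. Take $(\alpha_+,\alpha_-)$ normal to that line. ∎

**Lemma 3.** *For every $L>0$ there is an accessible $H$ such that either $\nu(H\xi)\ne0$, or $H\ge0$ and $\nu(H\|\xi\|^2)>L\nu(H)$.*

*Proof.* Suppose first that $k\ge2$, and put $\Delta(\zeta)=G(z)-G(a)$. Apply Lemma 1 with $T(y)=\cos\theta y$ and $T(y)=\sin\theta y$, and absorb $e^{-i\theta G(ra)}$ into the factor depending on $a$. By (iii), the real and imaginary parts of $\psi(ra)e^{i\theta\Delta(r\zeta)}$ are accessible for a dense set of $\theta$. By bounded convergence they are accessible for all $\theta$. Trigonometric polynomials are dense in $L^2$ of any law on the line. Hence

$$H(\zeta)=\psi(ra)\,T\{\Delta(r\zeta)\}$$

is accessible for all bounded continuous $\psi$ and $T$.

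By (A.4), $\Delta(\zeta^*)\ne0$ at some $\zeta^*$. Choose $\psi\ge0$ with compact support and positive at $a(\zeta^*)$. Choose $T\ge0$ vanishing near zero and positive at $\Delta(\zeta^*)$. Since $G$ is uniformly continuous on compact sets, there is $\delta>0$, not depending on $r$, such that $H=0$ whenever $r\|\xi\|\le\delta$. Also $\nu(H)>0$, because $\nu$ has a positive density. Thus $\nu(H\|\xi\|^2)\ge\delta^2r^{-2}\nu(H)$, and we take $r$ small.

Now let $k=1$. By (A.4), $G_\tau$ is not constant, so some $f_T$ is not constant. Subtracting a constant from $T$, assume that $f_T(0)=0$.

If $a$ is a multiple of $z$, let $\psi\equiv1$. In this case $\xi$ is a nonzero multiple of $z$, by (A.4). Otherwise let $\psi(a)=(1-|a|)_+$. In both cases $z$ is unbounded in both directions under the measure $\psi(a)\,d\nu$. Moreover, there are a sign $\iota$ and $c_2>0$ such that $\iota\,\xi\,\mathrm{sign}(z)\ge c_2|z|-1$ wherever $\psi(a)>0$. The ratios $\nu(\psi z_\pm^{m+1})/\nu(\psi z_\pm^m)$ tend to infinity with $m$. Hence, for some $m$ and both choices of sign,

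$$\nu(\pm\iota\xi\,\psi z_\pm^m)>\sqrt L\,\nu(\psi z_\pm^m)>0. \tag{A.6}$$

By Lemmas 1 and 2, $H=\psi(a)(\alpha_+z_+^m+\alpha_-z_-^m)$ is accessible for some nonzero $(\alpha_+,\alpha_-)$. If the coefficients have opposite signs, (A.6) gives $\nu(H\xi)\ne0$. Otherwise we can take both nonnegative. Then (A.6) and the Cauchy–Schwarz inequality give $\nu(H\xi^2)>L\nu(H)$. ∎

**Completion of the proof.** Take $H$ from Lemma 3 with $L=5k\kappa^2$. Put $\mathbf m_H=E\{H(\zeta)\mathbf w\}$ and $\mathbf M_H=E\{H(\zeta)\mathbf w\mathbf w^{\mathrm T}\}$. Both have bounded norm, by (A.3). We claim that, for some $\delta>0$, eventually

$$\max_{\mathbf v\in\mathcal V_J(\mathbf m',\mathbf M')}\|\mathbf D^{\mathrm T}\mathbf v\|\ge\delta\quad\text{if }\|\mathbf m'-\mathbf m_H\|\le2\delta\text{ and }\|\mathbf M'-\mathbf M_H\|\le2\delta. \tag{A.7}$$

In the first alternative of Lemma 3, $\mathbf D^{\mathrm T}\mathbf m_H\to\nu(H\xi)\ne0$, and $\mathbf v=\mathbf m'/\|\mathbf m'\|$ gives (A.7).

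In the second alternative, normalize $H$ so that $\nu(H)=1$. Apply (A.2) to the span of the $j$ leading eigenvectors of $\mathbf M_H$. Its $j$-th eigenvalue satisfies

$$\lambda_j(\mathbf M_H)\le2\kappa^2EH(\zeta)+6\kappa^2\{EH^2(\zeta)\}^{1/2}/j .$$

For some fixed $j_0$, therefore, eventually $\lambda_{j_0}(\mathbf M_H)\le3\kappa^2$. Also $\mathrm{tr}(\mathbf D^{\mathrm T}\mathbf M_H\mathbf D)\to\nu(H\|\xi\|^2)>5k\kappa^2$. Let $\|\mathbf M'-\mathbf M_H\|\le\kappa^2/2$, and let $\mathbf v_1,\mathbf v_2,\dots$ be the ordered eigenvectors of $\mathbf M'$. Weyl's inequality and $\|\mathbf D\|_F^2\le k$ give, eventually,

$$4.5k\kappa^2\le\mathrm{tr}(\mathbf D^{\mathrm T}\mathbf M'\mathbf D)\le\|\mathbf M'\|\sum_{j<j_0}\|\mathbf D^{\mathrm T}\mathbf v_j\|^2+3.5k\kappa^2 .$$

Since $\|\mathbf M'\|$ is bounded and $J\to\infty$, (A.7) follows.

Finally, choose $\varphi$ as in the definition of accessibility for this $\delta$, and let $b=1+\sup|\varphi|$. There are $\varphi_J\in\Phi_J^{k+2}$ converging locally uniformly to $\varphi/b$. As $W$ is tight, $b\varphi_J(W)-\varphi(W)\to0$ in $L^2$. Moreover, $\boldsymbol\theta^{\mathrm T}(t_0\mathbf u-\mathbf w)=(t_0-t)\boldsymbol\theta^{\mathrm T}\mathbf u\to0$ in $L^4$, uniformly over unit vectors $\boldsymbol\theta$. Thus, eventually,

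$$\|bt_0\,\mathbf m(\mathbf C,\varphi_J)-\mathbf m_H\|\le\delta,\qquad\|bt_0^2\,\mathbf M(\mathbf C,\varphi_J)-\mathbf M_H\|\le\delta .$$

Multiplying its arguments by positive numbers does not change $\mathcal V_J$. So (A.7) gives the conclusion with $c=\delta/\max(1,bt_0,bt_0^2)$. ∎

### A.3. Proof of Theorem 2

We have $\log|\Phi_J^d|\le(2J^2)^d\log(2J)$. Each round multiplies the number of candidates by at most $1+2k(J+1)|\Phi_J^{k+2}|$. Therefore

$$\log(|\mathcal C_N|\,|\Phi_J^{k+2}|)=O(J^{2k+6}\log J)=o(\log n). \tag{A.8}$$

Each pair $(\mathbf C,\varphi)$ costs $O(np^2)$ operations per round. This gives the running time. The estimates used to prove (2.4) below are uniform over $\mathcal P_p$.

*The list contains an adequate matrix.* For fixed $\mathbf C$ and $|\varphi|\le1$, the variables $\varphi(W)\boldsymbol\theta^{\mathrm T}\mathbf u$ and $\varphi(W)(\boldsymbol\theta^{\mathrm T}\mathbf u)^2$ are uniformly sub-exponential over unit vectors $\boldsymbol\theta$. Bernstein's inequality and a $1/4$-net of the sphere show that, with probability at least $1-4e^{-p}$,

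$$\|\widehat{\mathbf m}-\mathbf m\|+\|\widehat{\mathbf M}-\mathbf M\|\le c_3(p/n_0)^{1/2}=o(1). \tag{A.9}$$

Fix $\eta>0$ and take $c$ from Theorem 1. We follow one path through the lists, starting from $\mathbf C_0=\mathbf 0$ and stopping at the first $\eta$-adequate matrix. If $\mathbf C_{j-1}$ is not adequate, Theorem 1 supplies a function $\varphi$. Both are independent of block $j$, so (A.9) applies conditionally. When it holds, some $\mathbf v$, $l$ and sign in (2.2) satisfy

$$\pm\mathbf v^{\mathrm T}(\mathbf B-\mathbf C_{j-1})\mathbf e_l\ge c/\sqrt k\ge1/J$$

for large $n$. The corresponding update $\mathbf C_j$ has

$$\|\mathbf B-\mathbf C_j\|_F^2\le\|\mathbf B-\mathbf C_{j-1}\|_F^2-J^{-2}.$$

The initial squared distance is $k=NJ^{-2}$, and $\mathbf B$ itself is adequate. Hence, with probability at least $1-4Ne^{-p}\to1$, the list $\mathcal C_N$ contains an $\eta$-adequate $\mathbf C$ with $\|\mathbf C\|_F\le2\sqrt k$.

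*Selection.* For this $\mathbf C$, let $h\in\Phi_J^k$ be obtained by rounding $\Lambda\circ G_\tau$ at the grid points. The functions $G_\tau$ are equicontinuous on compact sets, and $\mathbf C^{\mathrm T}\mathbf x$ is uniformly tight. Since $\Lambda$ is 1-Lipschitz and bounded by one,

$$E|\Lambda\{Q(\mathbf x)\}-h(\mathbf C^{\mathrm T}\mathbf x)|\le3\eta+o(1).$$

The losses in (2.3) lie in $[0,2]$. By Hoeffding's inequality and (A.8), all empirical risks are simultaneously within $o_p(1)$ of their expectations. As $\rho_\tau$ is 1-Lipschitz, the risk of $\Lambda\circ\widehat Q$ exceeds that of $\Lambda\circ Q$ by at most $3\eta+o_p(1)$. Since $\eta$ is arbitrary and the excess is bounded and nonnegative, it tends to zero in mean.

Given $\mathbf x$, the excess risk of predicting $\Lambda(y)$ is

$$\int_{Q(\mathbf x)}^y\{P(Y\le y'\mid\mathbf x)-\tau\}\Lambda'(y')\,dy' .$$

If $\|\mathbf B^{\mathrm T}\mathbf x\|\le M$ and $|y-Q(\mathbf x)|>\delta$, this is at least a positive constant depending on $M$ and $\delta$. This follows from (iv) and the uniform boundedness of $G$ and $\sigma$ on that ball. Markov's inequality and the uniform tightness of $\mathbf B^{\mathrm T}\mathbf x$ now give (2.4).

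*The index space.* Given the sample, choose a unit vector $\mathbf v$ orthogonal to the columns of $\widehat{\mathbf C}$ with $\|\mathbf B^{\mathrm T}\mathbf v\|=\|(\mathbf I-\widehat{\boldsymbol\Pi})\mathbf B\|$. Form $\mathbf x'$ from the new vector $\mathbf x$ by replacing $\mathbf v^{\mathrm T}\mathbf g$ with an independent standard normal variable. Given the sample, $\mathbf x'$ has the same law as $\mathbf x$, and $\widehat Q(\mathbf x')=\widehat Q(\mathbf x)$. So (2.4) implies that $Q(\mathbf x)-Q(\mathbf x')\to0$ in probability.

If the last assertion of the theorem failed, then along a subsequence we could choose deterministic vectors $\mathbf v$ with this property and with $\mathbf B^{\mathrm T}\mathbf v\to\mathbf b\ne0$. Every weak limit of $(\mathbf B^{\mathrm T}\mathbf x,\mathbf B^{\mathrm T}\mathbf x')$ then has support $\{(z,z+y\mathbf b):z\in\mathbb R^k,\ y\in\mathbb R\}$. By continuity, $G_\tau(z)=G_\tau(z+y\mathbf b)$ for all $z$ and $y$, contrary to the assumption. ∎

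### A.4. Proof of Theorem 3

We use the correlation method of Blum et al. (1994) and Feldman et al. (2017). Let $D=\lceil p^{3A+1}\rceil$. In each setting we choose $\mathbf B_1,\dots,\mathbf B_D$ that give the same law of $(R,Y)$. Let $P_0$ make $\mathbf w$ independent of $(R,Y)$, with both marginals unchanged. Let $L_j$ be the likelihood ratio of model $j$ to $P_0$, and $Q_j$ its quantile function. We verify that, for some constants $c_4,\delta>0$, all large $p$, and all $i\ne j$,

$$E_0(L_j-1)^2\le c_4,\qquad|E_0(L_i-1)(L_j-1)|\le1/D,\qquad P\{|Q_i(\mathbf x)-Q_j(\mathbf x)|>2\delta\}\ge4\delta. \tag{A.10}$$

These bounds suffice. The Gram matrix of the $L_j-1$ has norm at most $c_4+1$, so $\sum_j(E_j\psi-E_0\psi)^2\le c_4+1$ for every query $\psi$. The answer $E_0\psi$ is therefore within tolerance for all but $(c_4+1)p^{2A}$ models. Let the oracle give this answer whenever it is allowed. For each value of its random seed, the algorithm then returns the same function for a fraction $1-O(1/p)$ of the models. By the last bound in (A.10), this function differs from $Q_j$ by more than $\delta$ with probability at least $2\delta$, for all but one $j$. Averaging over $j$ and the seed excludes uniform consistency.

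In (a) and (c), absorb $s$ into $R$, so that $\mathbf w=\mathbf g$. Independent uniform frames satisfy $\|\mathbf B_i^{\mathrm T}\mathbf B_j\|\le p^{-1/3}$ for all $i\ne j$ with probability tending to one. Fix such frames and an integer $m>9A+3$. Suppose that, given $(R,Y)$, the function $L_j-1$ is orthogonal to all polynomials in $\mathbf B_j^{\mathrm T}\mathbf g$ of degree below $m$. The Hermite expansion then bounds the correlation in (A.10) by $c_4p^{-m/3}\le1/D$. The last bound in (A.10) holds for any continuous nonconstant $G_\tau$, because $\mathbf B_i^{\mathrm T}\mathbf g$ and $\mathbf B_j^{\mathrm T}\mathbf g$ are asymptotically independent. In these two settings it remains to obtain the orthogonality and the first bound.

**(a)** We adapt the level-set construction of Damian et al. (2024). Let $\Psi(z)$ be the vector with entries $\mathrm{He}_l(z/r)e^{-z^2/(2r^2)}$, where $\mathrm{He}_l$ is the Hermite polynomial, $1\le l<m$, and $r$ ranges over the support of $R$. Then $\int\Psi(z)\,dz=0$.

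Let $V$ be the span of $\Psi(\mathbb R)$. A linear functional that is nonnegative on $\Psi(\mathbb R)$ must vanish on it, since its integral is zero. Hence the convex cone generated by $\Psi(\mathbb R)$ is $V$. We can thus find distinct points $z_1,\dots,z_q$ and weights $\alpha_i>0$ such that the $\Psi(z_i)$ span $V$ and $\sum_i\alpha_i\Psi(z_i)=0$.

The map

$$(\ell_1,\dots,\ell_q)\mapsto\sum_i\int_{z_i-\ell_i}^{z_i+\ell_i}\Psi(z)\,dz\in V$$

has a surjective derivative at zero, whose kernel contains $(\alpha_1,\dots,\alpha_q)$. By the implicit function theorem, the map vanishes along a smooth curve with $\ell_i(0)=0$ and $\ell_i'(0)=\alpha_i$. Choose $y_0\in(0,1]$ so that the intervals are disjoint and every $\ell_i'$ is positive on $[0,y_0]$. Set $G\{z_i\pm\ell_i(y)\}=y_0-y$ for $0\le y\le y_0$, and $G=0$ elsewhere.

This $G$ is Lipschitz and nonconstant, and $\Psi$ integrates to zero over every set $\{G>y\}$. Hence $\int T\{G(z)\}\Psi(z)\,dz=0$ for every bounded measurable $T$. Taking $T$ to be the normal likelihood gives the required orthogonality. Jensen's inequality, applied to the denominator of $L_j$, gives $E_0L_j^2\le\exp\{(\sup G-\inf G)^2\}\le e$.

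**(b)** Take $G(z)=\prod_{l\le k}\max\{-1,\min(1,z_l)\}$. Let the $\mathbf B_j$ select distinct sets of $k$ coordinates, which is possible because $\binom pk\ge D$ for large $p$. Then $Y=b\chi_j+\varepsilon$, where $b=\min(R,1)^k$ and $\chi_j$ is the product of the selected coordinates of $\mathbf x_0$. The functions $L_j-1=\chi_j\tanh(bY)$ are bounded by one and are orthogonal under $P_0$. Given $R$, two distinct quantile functions differ by $2b$ with probability $1/2$. This proves (A.10).

**(c)** Identify $\mathbb R^2$ with $\mathbb C$, and define

$$G(z)+i\sigma(z)=i+\min(|z|,1/2)(z/|z|)^m,$$

with value $i$ at zero. Both functions are bounded and Lipschitz, and $G_\tau$ is nonconstant. The conditional density of $Y$ is $\pi^{-1}\mathrm{Im}\,(y-G-i\sigma)^{-1}$, which is harmonic in $G+i\sigma$ on the upper half-plane. By the mean value property, its average over each circle $|z|=r$ is the standard Cauchy density. Its ratio to that density is bounded.

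On every such circle, therefore, $L_j-1$ contains only angular frequencies that are nonzero multiples of $m$. A polynomial of degree below $m$ contains none of these frequencies. This gives the orthogonality and completes the proof. ∎
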